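\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\C}{\mathbb{C}}

\title{A Globally Convergent Inverse-Free Iteration for the\\ Inverse Principal $p$-th Root of a Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Richters, Lass, Walther, Plessl and K\"uhne proposed a family of iterations, with an order of expansion $q$, that approximate $A^{-1/p}$ by matrix multiplications alone. We insert a scalar step length that is read off from the norm of the residual. For all $p\ge1$ and $q\ge2$, and in exact arithmetic, the iteration then converges from the identity to the inverse principal $p$-th root of every complex matrix with no eigenvalue in $(-\infty,0]$. This condition is also necessary. The number of steps obeys an explicit resolvent bound that does not involve the dimension, and binomial coefficients give order $q$ at the same cost. For fixed $p$ and $q$ and normal matrices with spectrum in an annular sector covering at least a half-annulus, the worst-case number of multiplications is optimal up to constants among methods that return a polynomial in $A$. We also determine all pairs $(p,q)$ for which the original iteration, started at the identity, converges for every symmetric positive definite matrix of norm at most one.
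\end{abstract}

\section{Introduction}
Iterations that use only matrix products go back to Schulz \cite{schulz}, who inverted matrices in this way, and to the hyperpower methods of Altman \cite{altman}. Their analogues for the inverse $p$-th root \cite{lakic,bhm,gh} are used for symmetric orthogonalization in electronic structure theory \cite{rlwpk} and for preconditioning in machine learning \cite{prism}. Richters et al.~\cite{rlwpk} joined Newton's and Altman's methods in the family
\begin{equation}\label{eq:orig}
B_{k+1}=B_k\Big(I+\frac1p\big(R_k+R_k^2+\dots+R_k^{q-1}\big)\Big),\qquad R_k=I-AB_k^p .
\end{equation}

The weak point of such schemes is their region of convergence. The principal root exists whenever $A$ has no eigenvalue in $(-\infty,0]$. However, for $p\ge2$ and $B_0$ a positive multiple of $I$, the convergence theorems known to us confine the spectrum to the right half-plane. Other matrices are first treated by a Schur decomposition or by a square root iteration that needs inverses \cite{gh,iannazzo}. For \eqref{eq:orig} with $p\ge2$ and $q\ge3$, even the positive definite case has only been explored numerically.

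We show that the restriction disappears if $R_k$ is multiplied by $\min\{1,c/\norm{R_k}\}$, where $c=1/8$ works for all $p$ and $q$. This costs no further matrix product. If $B_0$ commutes with $A$, the residuals then tend to zero \emph{if and only if} $AB_0^p$ has no eigenvalue in $(-\infty,0]$. In particular, the start matrix $B_0=I$ leads to $A^{-1/p}$ whenever the principal root exists, without scaling or spectral information. After an explicitly bounded number of steps the step length equals one, so the order of convergence is retained. All results concern exact arithmetic.

Section~\ref{sec:prev} reviews earlier results and fixes notation. Section~\ref{sec:main} contains the convergence theorem. In Section~\ref{sec:quant}, we determine when the step length can be omitted for positive eigenvalues, and we prove upper and lower bounds on the number of multiplications for complex eigenvalues.

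\section{Previous Work}\label{sec:prev}
If $A\in\C^{n\times n}$ has no eigenvalue in $(-\infty,0]$, exactly one of its $p$-th roots has all eigenvalues in $\{z:|\arg z|<\pi/p\}$ \cite[Theorem 7.2]{higham}. This is the principal root $A^{1/p}$, and $A^{-1/p}$ denotes its inverse.

For $q=2$, Eq.~\eqref{eq:orig} is the inverse Newton iteration. Bini, Higham and Meini \cite{bhm} analyzed it for $\norm{R_0}<1$ and for eigenvalues in $(0,p+1)$. The largest convergence region that we know of is the following.

\begin{theorem}[Guo and Higham \cite{gh}]
For $q=2$ and $B_0=I$, the iteration \eqref{eq:orig} converges quadratically to $A^{-1/p}$ if the eigenvalues of $A$ lie in the convex hull of $\{z:|z-1|\le1\}\cup\{p+1\}$ and differ from $0$ and $p+1$.
\end{theorem}

Iterations of any order are obtained by truncating the binomial series. This is due to Laki\'c \cite{lakic}, and related families are studied in \cite{zietak,guolu}. Recent work on inverse-free methods includes a stable square root iteration for sparse matrices \cite{zhu} and coefficients that are fitted in every step for inverse roots of symmetric matrices \cite{prism}. The rational minimax iterations of Gawlik \cite{gawlik} include square root iterations that converge on the whole slit plane, but these require inverses. For $p=1$, global convergence can be had by starting from a small multiple of $A^*$ \cite{panreif}.

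The central theorem of \cite{rlwpk} states that \eqref{eq:orig} converges to $A^{-1/p}$, with order $2$ for $p>1$ and order $q$ for $p=1$, if $AB_0=B_0A$ and
\begin{equation}\label{eq:oldcond}
\Big\|R_0^q-\frac1{p^p}\sum_{i=2}^p\binom pi p^{p-i}R_0^{i-1}(I-R_0)^{1-i}(I-R_0^q)^i\Big\|_2<1 .
\end{equation}
This statement needs a correction. For $p=2$, $q=3$, $A=2$ and $B_0=1$, the left side of \eqref{eq:oldcond} is $1/2$, but $B_k=1$ for all $k$. The condition was designed to give $\norm{R_1}_2<\norm{R_0}_2$, and that inequality is not sufficient either: it holds for $p=q=2$, $A=3$ and $B_0=1$, where $B_1=0$. We therefore do not use this theorem.

Damping is a classical way to globalize Newton's method \cite{deuflhard}. Pan et al.~\cite{pan} extended the reach of residual correction for the inverse by continuation, and Shub \cite{shub} bounded the number of continuation steps by the length of the path in a condition metric. Our step count has the same form. The proof is different, because the iteration below has no corrector that keeps it near a path. The use of the Taylor coefficients of the residual map follows \cite{bhm,guolu}.

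We end this section with the notions needed later. From now on, $\norm{\cdot}$ is any submultiplicative matrix norm, for example the Frobenius norm, and $f_j$ is the $j$-th coefficient of a polynomial $f$.

\begin{defi}
Let $1\le b\le2$. A real polynomial $h$ of degree $q-1\ge1$ is \emph{$b$-admissible} if $h_0=1$, $h_1=1/p$ and
\begin{equation}\label{eq:adm}
0\le(j+1)h_{j+1}\le b\,(j+1/p)\,h_j\qquad(j\ge0).
\end{equation}
Its \emph{order} $m\ge2$ is the first index at which $h_m$ differs from the coefficient of $x^m$ in $(1-x)^{-1/p}$.
\end{defi}

\begin{defi}
If $R$ has no eigenvalue in $[1,\infty)$, we put $N_R(\rho)=\norm{R(\rho I-R)^{-1}}$ for $\rho\ge1$, and
\[
\Lambda(R)=\int_1^\infty N_R(\rho)\,\frac{d\rho}{\rho}=\int_0^1\norm{R(I-tR)^{-1}}\,dt<\infty .
\]
\end{defi}

Thus $\Lambda(R)=\int_0^1\norm{Y'(t)Y(t)^{-1}}\,dt$ is the relative length of the segment $Y(t)=I-tR$.

\begin{defi}
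For $\beta>0$, a real polynomial $f$ is \emph{$\beta$-decreasing} if $f_0>0$ and $0\le f_{j+1}\le\beta f_j$ for all $j\ge0$.
\end{defi}

The first part of the next lemma is a weak form of the Enestr\"om--Kakeya theorem.

\begin{lemma}\label{lem:ratio}
Let $f$ and $K$ be $\beta$-decreasing. Then $K(r)\ne0$ for $|r|<1/(2\beta)$. If $\beta\norm R\le1/4$, then
\[
f(R)K(R)^{-1}=\frac{f_0}{K_0}(I+E)\qquad\text{with}\qquad\norm E\le\frac12 .
\]
\end{lemma}

\begin{proof}
We may assume $f_0=K_0=1$, so that $f_j,K_j\in[0,\beta^j]$. For $|r|<1/(2\beta)$ this gives $|K(r)-1|<1$. Moreover, both $\norm{K(R)-I}$ and $\norm{f(R)-K(R)}$ are at most $\sum_{j\ge1}4^{-j}=1/3$. Hence $E=\sum_{j\ge0}(f(R)-K(R))(I-K(R))^j$ has norm at most $1/2$.
\end{proof}

\section{Generalization of the Convergence Theorem}\label{sec:main}
Our main result is the following theorem.

\begin{theorem}\label{thm:main}
Let $p\ge1$ be an integer, let $h$ be $b$-admissible of order $m$, and put $c=1/(4b)$. For commuting $A,B_0\in\C^{n\times n}$ define
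\begin{equation}\label{eq:iter}
R_k=I-AB_k^p,\qquad\tau_k=\frac{c}{\max\{c,\norm{R_k}\}},\qquad B_{k+1}=B_k\,h(\tau_kR_k).
\end{equation}
Then $R_k\to0$ if and only if $AB_0^p$ has no eigenvalue in $(-\infty,0]$. In that case the following hold.
\begin{enumerate}
\item[(a)] $B_k$ converges to $Z=B_0(AB_0^p)^{-1/p}$. If $B_0=\alpha I$ with any $\alpha>0$, then $Z=A^{-1/p}$.
\item[(b)] There is an index $k_0\le45\,b\,(2\Lambda(R_0)+1)$ such that $\tau_k=1$ for all $k\ge k_0$.
\item[(c)] The convergence has order $m$: for $k\ge k_0$,
\[
\norm{R_{k+1}}\le\tfrac43b^{m-1}\norm{R_k}^m,\qquad\norm{Z^{-1}B_k-I}\le\norm{R_k}\le3^{-m^{k-k_0}} .
\]
\end{enumerate}
\end{theorem}

\begin{rem}\label{rem:banach}
The proof uses only norm estimates and the holomorphic functional calculus. With the spectrum in place of the eigenvalues, it is valid in every complex unital Banach algebra. This includes the bounded operators considered by Altman.
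\end{rem}

\begin{proof}
All $B_k$ are polynomials in $A$ and $B_0$, so all matrices below commute.

\emph{Step 1: the residual map.} Let $H=h^p$. Its coefficients are nonnegative, and $H_0=H_1=1$. We have
\[
\big((1-bx)H\big)'=h^{p-1}\big(p(1-bx)h'-bh\big).
\]
The $j$-th coefficient of the last factor is $p(j+1)h_{j+1}-b(pj+1)h_j$, which is nonpositive by \eqref{eq:adm}. Hence $H$ is $b$-decreasing.

Consider one step and write $R=R_k$, $\tilde R=R_{k+1}$, $\tau=\tau_k$ and $\beta=b\tau$. Then $\beta\norm R\le1/4$. The polynomial $G(r)=H(\tau r)$ is $\beta$-decreasing with $G_0=1$ and $G_1=\tau$, and
\[
\tilde R=g(R),\qquad g(r)=1+(r-1)G(r).
\]
Here $g(0)=0$, and $g$ is an increasing bijection of $[1,\infty)$. So if $R_0$ has an eigenvalue in $[1,\infty)$, then so has every $R_k$. This proves the ``only if'' part. From now on, let $R_0$ have no such eigenvalue.

\emph{Step 2: the principal branch is preserved.} Suppose that $R$ has no eigenvalue in $[1,\infty)$. For $\rho\ge1$ we factor
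\begin{equation}\label{eq:factor}
g(\rho)-g(r)=(\rho-r)K(r),\qquad K(r)=G(r)+(\rho-1)\frac{G(\rho)-G(r)}{\rho-r}.
\end{equation}
The polynomials $K$ and $L=\partial K/\partial\rho$ in the variable $r$ have the coefficients
\begin{equation}\label{eq:KL}
K_i=G_i+(\rho-1)\sum_{l\ge0}G_{i+1+l}\,\rho^l,\qquad
L_i=\sum_{l\ge0}G_{i+1+l}\big(\rho^l+l(\rho-1)\rho^{l-1}\big).
\end{equation}
The weights are nonnegative and independent of $i$, so $K$ and $L$ are $\beta$-decreasing.

The set $\Omega=\{r:|r|<1/(2\beta)\}\setminus[1,\infty)$ is connected and contains $0$ and the eigenvalues of $R$. By \eqref{eq:factor} and Lemma~\ref{lem:ratio}, $g(r)\ne g(\rho)$ for $r\in\Omega$ and $\rho\ge1$. Thus $g(\Omega)$ avoids $[1,\infty)$, and so do the eigenvalues of $\tilde R$. The functions $(1-g(r))^{1/p}$ and $(1-r)^{1/p}h(\tau r)$ are holomorphic on $\Omega$, have the same nonvanishing $p$-th power, and agree at $0$. They are therefore equal, which gives $(I-\tilde R)^{1/p}=(I-R)^{1/p}h(\tau R)$. By induction, no $R_k$ has an eigenvalue in $[1,\infty)$, and
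\begin{equation}\label{eq:invariant}
B_k=Z\,(I-R_k)^{1/p}\qquad(k\ge0).
\end{equation}

\emph{Step 3: two resolvent inequalities.} The polynomial $f(r)=(G(r)-1)/(\tau r)$ is $\beta$-decreasing with $f_0=1$, and
\[
\frac{g(r)}{1-g(r)}=\frac r{1-r}\Big(1-\tau\frac{f(r)}{G(r)}\Big).
\]
By Lemma~\ref{lem:ratio}, the last factor at $R$ equals $(1-\tau)I-\tau E$ with $\norm E\le1/2$. Hence
\begin{equation}\label{eq:first}
N_{\tilde R}(1)\le(1-\tau/2)\,N_R(1).
\end{equation}
This alone does not prove convergence, since the $\tau_k$ might be summable.

To exclude this, take the logarithmic derivative of \eqref{eq:factor} with respect to $\rho$:
\begin{equation}\label{eq:logder}
\frac{\rho\,g'(\rho)}{g(\rho)-g(r)}=\frac\rho{\rho-r}+\rho\,\frac{L(r)}{K(r)} .
\end{equation}
At $r=0$ this reads $\rho g'(\rho)/g(\rho)=1+\mu$, where $\mu=\mu(\rho)=\rho L_0/K_0$. We subtract this value from \eqref{eq:logder}, insert $R$ and apply Lemma~\ref{lem:ratio} to $L$ and $K$. The result is
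\[
(1+\mu)\,\tilde R\,\big(g(\rho)I-\tilde R\big)^{-1}=R(\rho I-R)^{-1}+\mu E_\rho,\qquad\norm{E_\rho}\le\tfrac12 .
\]
Taking norms, we obtain
\begin{equation}\label{eq:second}
(1+\mu)\Big(N_{\tilde R}(g(\rho))-\frac23\Big)\le N_R(\rho)-\frac23-\frac\mu6 .
\end{equation}
With $w=\sum_{l\ge0}G_{l+1}\rho^l\ge\tau$, Eq.~\eqref{eq:KL} gives $L_0\ge w$ and $K_0\le1+\rho w$. Also, $X=R(\rho I-R)^{-1}$ satisfies $R=\rho X-XR$. These two facts yield
\begin{equation}\label{eq:lower}
\mu(\rho)\ge\frac{\tau\rho}{1+\tau\rho},\qquad N_R(\rho)\ge\frac{\norm R}{\rho+\norm R}.
\end{equation}

\emph{Step 4: a potential.} Write $x_+=\max\{x,0\}$ and put
\[
\Psi(R)=\int_1^\infty\Big(N_R(\rho)-\frac23\Big)_+\frac{d\rho}\rho,\qquad V(R)=7\Psi(R)+2\ln N_R(1).
\]
In $\Psi(\tilde R)$ we substitute $g(\rho)$ for the variable of integration. Since $dg/g=(1+\mu)\,d\rho/\rho$, Eq.~\eqref{eq:second} gives
\begin{equation}\label{eq:psi}
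\Psi(\tilde R)\le\int_1^\infty\Big(N_R(\rho)-\frac23-\frac{\mu(\rho)}6\Big)_+\frac{d\rho}\rho\le\Psi(R).
\end{equation}
Now let $\norm R>c$, so that $\tau\norm R=c\le1/4$. For $1\le\rho\le\frac25\norm R$ we have $\tau\rho\le1/10$, and \eqref{eq:lower} shows
\[
\frac{\mu(\rho)}6\ge\frac{\tau\rho}7,\qquad N_R(\rho)-\frac23\ge\frac57-\frac23=\frac1{21}\ge\frac{\tau\rho}7 .
\]
On this range, the positive part in \eqref{eq:psi} is thus smaller than $(N_R(\rho)-2/3)_+$ by at least $\tau\rho/7$. Consequently,
\[
7\Psi(\tilde R)\le7\Psi(R)-\tau\big(\tfrac25\norm R-1\big)=7\Psi(R)-\tfrac25c+\tau .
\]
If the range is empty, this inequality already follows from \eqref{eq:psi}. By \eqref{eq:first}, the term $2\ln N_R(1)$ decreases by at least $\tau$. Altogether,
\begin{equation}\label{eq:drop}
V(\tilde R)\le V(R)-\frac1{10b}\qquad\text{whenever }\norm R>c .
\end{equation}

It remains to bound $V$. Let $\Lambda=\Lambda(R_0)$, $X(t)=R_0(I-tR_0)^{-1}$ and $W(t)=tX(t)$. Then $W'=X+XW$ and $W(0)=0$, so Gronwall's inequality gives $N_{R_0}(1)=\norm{W(1)}\le e^\Lambda-1$. As $\Psi(R_0)\le\Lambda$, we get $V(R_0)\le9\Lambda$. On the other hand, $\norm R>c\ge1/8$ implies $N_R(1)>1/9$ by \eqref{eq:lower}, and so $V(R)>-2\ln9$. If $\norm{R_0},\dots,\norm{R_k}$ all exceed $c$, then \eqref{eq:drop} forces
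\[
k<10b\,(9\Lambda+2\ln9)<90b\Lambda+44b .
\]
Hence $\norm{R_{k_0}}\le c$ for some $k_0\le45b(2\Lambda+1)$.

\emph{Step 5: the final phase.} Let $\norm{R_k}\le c$. Then $\tau_k=1$. By the definition of $m$ we have $H_0=\dots=H_{m-1}=1\ne H_m$, so
\[
R_{k+1}=\sum_{j\ge m}(H_{j-1}-H_j)R_k^j
\]
with a nonzero first coefficient. From $0\le H_j\le2H_{j-1}$ we get $|H_{j-1}-H_j|\le H_{j-1}\le b^{j-1}$. Since $b\norm{R_k}\le1/4$, it follows that
\[
\norm{R_{k+1}}\le\tfrac43b^{m-1}\norm{R_k}^m\le\tfrac13\norm{R_k}.
\]
This proves (b). The numbers $z_k=\frac43b\norm{R_k}$ satisfy $z_{k_0}\le1/3$ and $z_{k+1}\le z_k^m$ for $k\ge k_0$, which gives the bound on $\norm{R_k}$ in (c). Finally, the Taylor series of $1-(1-r)^{1/p}$ has no constant term, and its coefficients are nonnegative with sum one. So \eqref{eq:invariant} yields $\norm{Z^{-1}B_k-I}\le\norm{R_k}$, which completes (c) and proves (a).
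\end{proof}

The step length has to vary. A standard argument from complex dynamics shows that no constant step length is sufficient, even in combination with a scaled start matrix.

\begin{prop}\label{prop:fixed}
Let $h$ be $b$-admissible, and replace $\tau_k$ in \eqref{eq:iter} by a constant $\tau\in(0,1]$. There is $\delta_0>0$ such that $\norm{R_k}\to\infty$ for every $B_0=\alpha I$ with $\alpha>0$, whenever $A$ has an eigenvalue $z\ne0$ with $|\arg(-z)|<\delta_0$.
\end{prop}

\begin{proof}
The eigenvalues of $AB_k^p$ evolve under $F(y)=yG(1-y)$, and $F(y)\le(1+\tau)y$ for $y<0$. The open set $\mathcal E$ of points whose orbits tend to infinity therefore contains $(-\infty,0)$ as well as a neighborhood of infinity. Since $a=F'(0)>1$, there is an entire function $\psi(w)=w+O(w^2)$ with real coefficients and $\psi(aw)=F(\psi(w))$ \cite[\S8]{milnor}. The open set $\psi^{-1}(\mathcal E)$ contains all small negative numbers and is invariant under multiplication by $a^{\pm1}$. By compactness of $[-a,-1]$, it contains a sector around $(-\infty,0)$. As $\psi'(0)=1$, the set $\mathcal E$ contains all small points of a narrower sector. Another use of compactness shows that it contains a whole sector $\{y\ne0:|\arg(-y)|<\delta_0\}$, and $\alpha^pz$ lies in this sector.
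\end{proof}

We now turn to the two main special cases. The polynomial
\begin{equation}\label{eq:geo}
h(x)=1+S(x)/p,\qquad S(x)=x+x^2+\dots+x^{q-1},
\end{equation}
is $2$-admissible, and it is $1$-admissible if $p=1$ or $q=2$. Its order is $2$ for $p>1$ and $q$ for $p=1$. For $k\ge k_0$, Eq.~\eqref{eq:iter} is then exactly \eqref{eq:orig}. With the step length, Theorem~\ref{thm:main} thus gives convergence with the orders stated in \cite{rlwpk}, under a necessary and sufficient condition in place of \eqref{eq:oldcond}.

The Taylor polynomial of $(1-x)^{-1/p}$ of degree $q-1$ satisfies $(j+1)h_{j+1}=(j+1/p)h_j$ for $j\le q-2$. It is $1$-admissible of order $q$. Hence Laki\'c's iteration becomes globally convergent with $c=1/4$ and keeps order $q$ for every $p$. In both cases, one step takes at most $q+2\log_2p$ matrix multiplications.

\section{Quantitative Results}\label{sec:quant}
We first ask when the original iteration \eqref{eq:orig} can be trusted for positive eigenvalues. Afterwards we estimate the cost of \eqref{eq:iter}. Throughout, $B_0=I$.

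\subsection{The Scalar Case}
Define $q_{\max}(p)$ by
\[
\begin{array}{c|ccccccc}
p&1&2&3&4&5,\dots,9&10,\dots,29&\ge30\\\hline
q_{\max}(p)&\infty&15&8&7&6&5&4
\end{array}
\]
Put $y_*=2$ if $q$ is odd. If $q$ is even, put $y_*=1+s_*$, where $s_*$ is the positive root of $s^q=p+(p-1)s$.

\begin{theorem}\label{thm:scalar}
Consider \eqref{eq:orig} with $A=\lambda>0$ and $B_0=1$. If $q\le q_{\max}(p)$, then $B_k\to\lambda^{-1/p}$ for all $\lambda\in(0,y_*)$, but not for $\lambda=y_*$. If $q>q_{\max}(p)$, then convergence to $\lambda^{-1/p}$ fails for some $\lambda\in(0,1)$.
\end{theorem}

\begin{proof}
For $p=1$ we have $R_{k+1}=R_k^q$ and $y_*=2$, so let $p\ge2$. With $h$ and $S$ from \eqref{eq:geo}, put $\Phi(r)=(1-r)h(r)^p$ and $F(y)=\Phi(1-y)$. The numbers $y_k=\lambda B_k^p$ satisfy $y_{k+1}=F(y_k)$.

\emph{Reduction to cycles of length two.} From $S(r)=(r-r^q)/(1-r)$ we see that $h(1-y)>1$ on $(0,1)$ and $0<h(1-y)<1$ on $(1,y_*)$. Moreover, $F(y_*)=y_*$ for odd $q$, while $F(y_*)=0$ and $y_*>2$ for even $q$. So convergence fails at $y_*$. Let $M=\max_{[0,1]}F$. If $M\ge y_*$, some $\lambda\in(0,1)$ is mapped to $y_*$, and convergence fails there too.

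Suppose that $M<y_*$. Then $F$ maps $(0,y_*)$ into itself and all $B_k$ are positive. Coppel's theorem \cite{coppel} says that every orbit of a continuous self-map of a compact interval converges if the map has no $2$-cycle. Since $F(y)>y$ on $(0,1)$ and $F(y)<y$ on $(1,y_*)$, the only possible limit of an orbit in $(0,y_*)$ is $1$. So it suffices to exclude a cycle $F(u)=v$, $F(v)=u$ with $u<v$. Such a cycle has $0<u<1<v\le M$.

Bernoulli's inequality gives $\Phi(r)\ge(1-r)(1+S(r))=1-r^q$ whenever $r\le1$ and $h(r)\ge0$. Hence $1-u\le(1-v)^q$, which is impossible for odd $q$. Let $q$ be even. If $r=1-u\le1/2$, then $w=r/(1-r)\le1$ and
\[
v\le(1-r)e^w<(1-r)(1+2w)=1+r .
\]
This gives the contradiction $r\le(v-1)^q<r^q$. Therefore $u<1/2$.

Differentiation shows that
\[
\Phi'(r)=h(r)^{p-1}D(r),\qquad D(r)=(1-1/p)S(r)-qr^{q-1}.
\]
For even $q$ and $0<s<s_*$, the derivative $F'(1+s)$ thus has the sign of $(1-1/p)\sigma(1/s)-q$, where $\sigma(t)=1-t+\dots+t^{q-2}$. We have $\sigma\le1$ on $(0,1]$, and $\sigma$ is nondecreasing on $[1,\infty)$. So $F$ decreases on $[2,y_*]$, and its minimum on $[1,2]$ is attained at an endpoint. Since $F(1)=1$ and $F(2)=2(1-1/p)^p\ge1/2>u$, every $2$-cycle has
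\begin{equation}\label{eq:v2}
v>2 .
\end{equation}
For either parity of $q$, the inequality $M<2$ therefore implies convergence on $(0,y_*)$.

\emph{The convergent pairs.} Wherever $h>0$, the value $h^p$ is nondecreasing in $p$ and at most $e^S$. On $[0,1]$ it is also nondecreasing in $q$. Hence $M$ is nondecreasing in both parameters. For $q\le4$ and $0\le r<1$,
\[
\ln\Phi(r)\le\ln(1-r)+r+r^2+r^3\le\frac{r^2}2+\frac{2r^3}3-\frac{r^4}4-\frac{r^5}5-\frac{r^6}6\le\frac{11}{20}<\ln2,
\]
because the last polynomial increases on $[0,1]$.

In general, $D(r)/r^{q-1}$ is nonincreasing on $(0,1]$. If $0<r_1<r_2<1$ and $D(r_1)>0>D(r_2)$, the maximum of $\Phi$ on $[0,1]$ is thus attained in $[r_1,r_2]$, and
\begin{equation}\label{eq:cert}
M\le\Phi(r_1)+(r_2-r_1)\,h(r_2)^{p-1}(r_2/r_1)^{q-1}D(r_1).
\end{equation}
The first five rows of Table~\ref{tab:cert} now settle all pairs with $q\le q_{\max}(p)$, except for $q=6$ and $p\in\{7,8,9\}$.

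\begin{table}[ht]
\centering
\caption{Evaluation of \eqref{eq:cert}. Function values are rounded, and the last column is rounded up.}\label{tab:cert}
\medskip
\begin{tabular}{cllllll}
\hline\hline
$(p,q)$&$r_1$&$r_2$&$\Phi(r_1)$&$D(r_1)$&$D(r_2)$&$M<$\\\hline
$(2,15)$&0.90&0.905&1.99858&0.03903&$-0.123$&1.9996\\
$(3,8)$&0.85&0.86&1.78571&0.00209&$-0.113$&1.79\\
$(4,7)$&0.85&0.86&1.88327&0.00707&$-0.089$&1.89\\
$(6,6)$&0.84&0.85&1.88959&0.03605&$-0.035$&1.90\\
$(29,5)$&0.85&0.86&1.99847&0.00520&$-0.048$&1.9992\\\hline
$(8,6)$&0.86&0.87&2.14577&0.02389&$-0.053$&2.15\\
$(9,6)$&0.86&0.87&2.24986&0.06907&$-0.007$&2.26\\
\hline\hline
\end{tabular}
\end{table}

For these three pairs we write $F_p$ for $F$. Here $M<2.26<y_*$, and $F_9$ decreases on $[0.14,1]$ because $D(0.86)>0$. Assume that there is a $2$-cycle. For $p=9$ we obtain in turn
\[
u\ge F_9(2.26)>0.15,\quad v\le F_9(0.15)<2.24,\quad u\ge F_9(2.24)>0.18,\quad v\le F_9(0.18)<2.2 .
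\]
For $p=7,8$, the bound $v<2.2$ follows from the table. In all three cases we conclude that $u\ge F_7(2.2)>0.23$ and $v\le F_9(0.23)<1.996$, contrary to \eqref{eq:v2}.

\emph{The remaining pairs.} We have
\begin{align*}
\Phi(0.85)&>2.005\quad\text{for }(p,q)=(30,5),&\Phi(0.85)&>2.16\quad\text{for }(p,q)=(5,7),\\
\Phi(0.87)&>2.02\quad\text{for }(p,q)=(3,9),&\Phi(0.9)&>2.09\quad\text{for }(p,q)=(2,16).
\end{align*}
By monotonicity, $M>2=y_*$ for every odd $q>q_{\max}(p)$. For $p=2$ and even $q\ge16$, the inequality $1.09^{16}>3.09$ gives $y_*<2.09<M$.

Every other pair has even $q\ge q_0$ and $p\ge p_0$ for one of the following rows, in which $F$ and $S$ are evaluated for $(p_0,q_0)$:
\[
\begin{array}{c|cccc}
(p_0,q_0)&u_0&v_0&F(u_0)&v_0e^{S(1-v_0)}\\\hline
(3,10)&0.12&2.28&2.286\ldots&0.007\ldots\\
(4,8)&0.12&2.26&2.263\ldots&0.077\ldots\\
(10,6)&0.13&2.34&2.349\ldots&0.111\ldots
\end{array}
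\]
We may assume $M<y_*$, so that $v_0<F(u_0)<y_*$ holds for $(p,q)$. For $y\ge2$, the function $ye^{S(1-y)}$ is nonincreasing in even $q$. It is also decreasing in $y$, since its derivative at $y=1+s$ has the sign of $\sigma(1/s)-q$. As it bounds $F$ on $[2,y_*]$, the last column shows that $F(F(u_0))<u_0$. But $F(F(y))>y$ for small $y>0$. Hence $F\circ F$ has a fixed point in $(0,u_0)$, whose orbit does not tend to $1$.
\end{proof}

\subsection{The Matrix Case}
\begin{cor}\label{cor:spd}
The iteration \eqref{eq:orig} with $B_0=I$ converges to $A^{-1/p}$ for all symmetric positive definite $A$ with $\norm A_2\le1$ if and only if $q\le q_{\max}(p)$. In that case it does so for every $A\in\C^{n\times n}$ with eigenvalues in $(0,y_*)$, and $y_*$ cannot be increased.
\end{cor}

\begin{proof}
The negative statements follow from Theorem~\ref{thm:scalar} with $A=\lambda I$. Let $q\le q_{\max}(p)$ and let the eigenvalues of $A$ lie in $(0,y_*)$. Then the spectral radius of $R_k$ tends to zero, so $\norm{R_k}\le1/8$ for some $k$ and some induced norm. From there on, \eqref{eq:orig} coincides with \eqref{eq:iter}, and $B_k$ converges to an inverse $p$-th root of $A$ by Theorem~\ref{thm:main}. Its eigenvalues are positive by Theorem~\ref{thm:scalar}, so it is $A^{-1/p}$.
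\end{proof}

The numerically obtained Table~1 of \cite{rlwpk} lists $q=5$ for $p=7,8,9$, where $q=6$ is in fact still safe, and it leaves the largest $p$ for $q=5$ open. The same paper suggests that the bound $p+1$ of \cite{bhm} has an analogue for $q\ne2$. For $q\le q_{\max}(p)$, this analogue is $y_*$, which equals $p+1$ when $q=2$.

Within the range of Corollary~\ref{cor:spd}, the step length can be omitted. Outside it, Theorem~\ref{thm:main} restores convergence. If $A$ is symmetric positive definite with $\norm A_2=1$ and condition number $\kappa$, then in the spectral norm
\[
\Lambda(I-A)=\int_0^1\frac{1-1/\kappa}{1-t(1-1/\kappa)}\,dt=\ln\kappa .
\]
Hence $k_0\le180\ln\kappa+90$ for all $p$ and $q$.

\subsection{General Matrices and a Lower Bound}
\begin{prop}\label{prop:cost}
Let $\norm{\cdot}$ be an induced norm, and let $A$ have no eigenvalue in $(-\infty,0]$. Assume that $\norm A\le1$, $\norm{A^{-1}}\le\kappa$ and $\norm{s(sI+A)^{-1}}\le C$ for all $s>0$. For $0<\varepsilon\le1/4$, the iteration \eqref{eq:iter} with $B_0=I$ reaches $\norm{R_k}\le\varepsilon$ within
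\[
45b\,\big(4(C+1)(2+\ln\kappa)+1\big)+\lceil\log_m\log_3(1/\varepsilon)\rceil
\]
steps.
\end{prop}

\begin{proof}
The assumption and the identity $(sI+A)^{-1}=A^{-1}(I-s(sI+A)^{-1})$ give $\norm{(sI+A)^{-1}}\le(C+1)\min\{\kappa,1/s\}$. With $\rho=1+s$ we obtain
\[
\Lambda(I-A)=\int_0^\infty\norm{(I-A)(sI+A)^{-1}}\frac{ds}{1+s}\le2(C+1)(2+\ln\kappa).
\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

For $0<\delta\le\pi/2$ and $\kappa\ge2$, consider the annular sector
\[
\Sigma=\{z:1/\kappa\le|z|\le1,\ |\arg z|\le\pi-\delta\}.
\]
A normal matrix with spectrum in $\Sigma$ admits $C=1/\sin\delta$ in the spectral norm. For fixed $p$ and $q$, the iteration with this norm then needs
\begin{equation}\label{eq:upper}
O\big(\delta^{-1}\ln\kappa+\ln\ln(1/\varepsilon)\big)
\end{equation}
multiplications.

By Remark~\ref{rem:banach}, we may also run \eqref{eq:iter} on the function $z$ in the algebra of continuous functions on $\Sigma$. This gives step lengths that do not depend on $A$. With them, no matrix norm has to be evaluated, and \eqref{eq:upper} holds for every diagonalizable $A$ with spectrum in $\Sigma$, provided that $\varepsilon$ is divided by the condition number of an eigenvector matrix.

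To compare \eqref{eq:upper} with other methods, call a computation \emph{polynomial} if it starts from $I$ and $A$ and forms matrix products and linear combinations. Its scalar coefficients may depend on $A$ in any way. This covers all choices of scaling, step length and order of expansion. It does not cover methods that use $A^*$ or factorizations.

\begin{theorem}\label{thm:lower}
Let $0<\delta\le\pi/2$, $\kappa\ge2$ and $0<\varepsilon\le1/4$. There is a diagonal matrix $A$ with spectrum in $\Sigma$, of a size depending on $\delta$, $\kappa$ and $\varepsilon$, for which every polynomial computation of a matrix $B$ with $\norm{I-AB^p}_2\le\varepsilon$ takes at least
\[
\frac\pi{2\delta}\log_2\kappa+\log_2\ln\frac1{2\varepsilon}-\log_2\big(24(p+1)\big)
\]
multiplications.
\end{theorem}

\begin{proof}
We combine a classical harmonic measure estimate with the fact that a product at most doubles the degree. Put $\gamma=\pi/(2\delta)$ and $\eta=\kappa^{-\gamma}$. We first show that a polynomial $Q$ of degree $d$ with $Q(0)=1$ and $|Q|\le2\varepsilon$ on $\Sigma$ satisfies
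\begin{equation}\label{eq:degree}
d\ge d_*:=\frac1{24\eta}\ln\frac1{2\varepsilon}.
\end{equation}
The function $\chi=(\ln|Q/(2\varepsilon)|)_+$ is subharmonic and vanishes on $\Sigma$. Its maximum $\chi^*(t)$ on the circle $|z|=t$ is nondecreasing in $t$. By Bernstein's inequality, a polynomial of degree $d$ that is bounded by one on $[-1,1]$ is bounded by $(2|w|+1)^d$ at $w\in\C$. Applying this with $w=4z-3$ to $[1/2,1]\subset\Sigma$ gives $\chi^*(1)\le d\ln15\le3d$. Since $\ln(1/(2\varepsilon))=\chi(0)\le\chi^*(1/\kappa)$, Eq.~\eqref{eq:degree} will follow from
\begin{equation}\label{eq:decay}
\chi^*(1/\kappa)\le8\eta\,\chi^*(1).
\end{equation}

This is clear for $\eta\ge1/8$, so let $\eta<1/8$. The map $\zeta=(-z)^\gamma$ takes the gap $\{1/\kappa<|z|<1,\ |\arg(-z)|<\delta\}$ onto the half-annulus $\{\eta<|\zeta|<1,\ \operatorname{Re}\zeta>0\}$. On the right half of the unit disc, $\omega(\zeta)=\frac4\pi\operatorname{Re}\arctan\zeta$ is harmonic and satisfies $0\le\omega(\zeta)\le\frac4\pi|\zeta|$. It equals one on the open semicircle. As $\chi$ vanishes on the two straight sides of the gap, the maximum principle gives
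\[
\chi(z)\le\chi^*(1)\,\omega(\zeta)+\chi^*(1/\kappa)\,\omega(\eta/\zeta)
\]
in the gap. On the circle $|z|^\gamma=4\eta$, the function $\chi$ vanishes outside the gap. Therefore
\[
\chi^*(1/\kappa)\le\chi^*\big((4\eta)^{1/\gamma}\big)\le\frac{16\eta}\pi\,\chi^*(1)+\frac1\pi\,\chi^*(1/\kappa),
\]
and \eqref{eq:decay} follows because $16/(\pi-1)<8$.

The polynomials of degree less than $d_*$ with $\max_\Sigma|Q|=1$ form an equicontinuous family. Hence there is a finite set $X\subset\Sigma$ with $\max_\Sigma|Q|\le2\max_X|Q|$ for all $Q$ of degree less than $d_*$. Let $A$ be diagonal with spectrum $X$. A polynomial computation with $\ell$ multiplications returns $B=P(A)$ with $\deg P\le2^\ell$. If $\norm{I-AB^p}_2\le\varepsilon$, then $Q(z)=1-zP(z)^p$ is bounded by $\varepsilon$ on $X$, and $\deg Q<d_*$ would contradict \eqref{eq:degree}. Thus $(p+1)2^\ell\ge\deg Q\ge d_*$, as claimed.
\end{proof}

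\section{Conclusion}
With a step length taken from the residual norm, the iterations of Richters et al.\ and of Laki\'c converge from the identity whenever the principal root exists, and they keep their orders of convergence. For fixed $p$ and $q$, their worst-case number of multiplications on normal matrices with spectrum in $\Sigma$ is optimal up to constants among polynomial computations. Without the step length, the iteration of Richters et al.\ converges from the identity for all symmetric positive definite matrices of norm at most one exactly when $q\le q_{\max}(p)$. We have not optimized $c$ or the constants in the step count, and we have not analyzed rounding errors.

\end{document}
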